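# The price of a single spectral model in robust extrapolation of sequences with stationary increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi(m)$ be a sequence with stationary $n$th increments, observed at $m<0$, whose spectral density is only known to lie in a class $D$. Each functional $A_N\xi=\sum_{k=0}^N a(k)\xi(k)$ has its own minimax estimate, and in general these estimates do not come from one forecast of the path. We determine how much is lost by using one forecast. For every class of bounded power we construct one density whose classical estimates are within the factor $300\sqrt{N+1}$ of the minimax error for all functionals at once. The order is exact: in some classes every linear forecast loses the factor $\sqrt{N+1}/120$. If only the values $\xi(0),\dots,\xi(N)$ are estimated, the worst-case loss of the best single model is $(\log N)^{1+o(1)}$ for $n\ge1$ and is bounded for $n=0$. In the class defined by a power constraint alone, the loss for all functionals equals the square of Landau's constant.

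**Keywords:** Stationary increments; Minimax-robust extrapolation; Least favorable spectral density; Weighted entropy; Outer function; Multi-step forecast.

**Mathematics Subject Classification:** Primary: 60G25, 62M20. Secondary: 60G10, 30H10, 62C20.

## 1. Introduction

The spectral theory of processes with stationary $n$th increments goes back to Yaglom (1955). When the spectral density is known, the Kolmogorov–Wiener method gives one forecast of the future path, and this forecast is optimal for every linear functional of the path.

When the density is unknown, one may choose a model density and use its forecast. Vastola and Poor (1983) showed that this can be costly. The minimax alternative began with Grenander (1957). It was developed for one-step prediction by Hosoya (1978) and Franke (1985), and is surveyed by Kassam and Poor (1985). Luz and Moklyachuk (2013) applied it to functionals of sequences with stationary increments and obtained equations for least favorable densities in four classes. Extensions to noisy, cointegrated and seasonal sequences are given in Luz and Moklyachuk (2019, 2025).

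In some robust problems a single least favorable element serves many purposes. This happens for tests between capacities (Huber and Strassen, 1973) and for noncausal smoothing (Poor, 1982). Extrapolation is different. In Example 5.1 of Luz and Moklyachuk (2013) the least favorable density for $a\xi(0)+b\xi(1)$ changes with $a$ and $b$. The method therefore asks for a new model for every functional, and the estimate of a sum need not be the sum of the estimates. A related choice, between direct and iterated forecasts, has been studied for fitted models (Cox, 1961; Chevillon, 2007; McElroy and Wildi, 2013). We know of no earlier estimate of what the minimax method gains over the best single model.

This article determines that gain. Call the *price* of a forecast the largest ratio, over all functionals $A_N\xi$, of its guaranteed error to the minimax error. Let $\kappa_N(D)$ be the least price of a linear forecast, and $\kappa_N^*(D)$ the least price of the classical forecast for one model density. The main result (Theorems 4.1 and 5.1) is that, for all $n$ and $N$,
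$$\frac{\sqrt{N+1}}{120}\le\sup_D\kappa_N(D)\le\sup_D\kappa_N^*(D)\le300\sqrt{N+1}.$$
The model is given by a formula, and no convexity or smoothness of $D$ is needed. By comparison, the maximum entropy model, which is least favorable for one-step prediction, has worst-case price $N+1$ (Example 3.1).

For the point forecasts of $\xi(0),\dots,\xi(N)$, one model loses only $O(1+n\log N)$ (Theorem 6.1). For $n\ge1$ this is exact up to a factor $(\log\log N)^2$ (Theorem 7.1). Section 8 treats the four classes of Luz and Moklyachuk.

Several tools are borrowed. Weighted entropies appear in Byrnes, Georgiou and Lindquist (2001), and Lemma 3.1 is the familiar property of log-optimal elements (see Kardaras, 2010). The passage to $L_4$ in Section 4 is in the spirit of the change of density of Lewis (1978). Projections onto Hardy subspaces of function lattices were studied by Kalton (1995). The use of lines in Section 5 is akin to the square-root lower bound for universal set cover of Jia et al. (2005).

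## 2. Stationary increment sequences. Error characteristics of linear estimates

Let $\xi(m)$ have stationary $n$th increments with mean zero and spectral density $f$. The case $n=0$ is that of a stationary sequence. The increments with step one are
$$x(m)=\sum_{l=0}^n(-1)^l\binom nl\xi(m-l)=\int_{-\pi}^{\pi}e^{i\lambda m}\frac{(1-e^{-i\lambda})^n}{(i\lambda)^n}\,dZ(\lambda),\qquad \mathbf E|dZ|^2=f\,\frac{d\lambda}{2\pi}.$$
Put $\zeta=e^{-i\lambda}$. From now on, integrals, norms $\|\cdot\|_p$ and lengths of arcs refer to the measure $d\lambda/2\pi$. The Taylor polynomial of degree $N$ of a function $F$ is denoted by $S_NF$.

A density $g$ is *regular* if $g$ and $\log g$ are integrable. Then $\Phi_g$ denotes the outer function with $|\Phi_g|^2=g$ and $\Phi_g(0)>0$, so that $\log|\Phi_g(z)|^2$ is the Poisson integral of $\log g$. The Smirnov class $\mathcal N^+$ is an algebra which contains all outer functions and their reciprocals, and $\mathcal N^+\cap L_2=H^2$ (Garnett, 2007).

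Let $w$ be the outer function with $|w|=|1-\zeta|^n/|\lambda|^n$ and $w(0)>0$, and put $\Psi=w/(1-z)^n$. Then
$$(2/\pi)^n\le|w|\le1,\qquad|\Psi|=|\lambda|^{-n}.$$

Following Luz and Moklyachuk (2013), write $A_N\xi$ as $\sum_{k=0}^Nb(k)x(k)$ plus a combination of the observed values $\xi(-1),\dots,\xi(-n)$. Here
$$\sum_kb(N-k)z^k=S_N\Big[(1-z)^{-n}\sum_k a(N-k)z^k\Big].$$
A linear estimate keeps the observed term. It replaces the first term by an element, with spectral characteristic $h$, of the closed span of $x(-1),x(-2),\dots$.

Suppose the estimate is to be used for a set of densities containing a regular one. By the theorems of Beurling and Szegő, the possible $h$ are the functions in $z\mathcal N^+$ that have finite error for each density of the set. Define the *error characteristic* $E$ and the polynomial $\alpha$ by
$$E=w\,\zeta^N\Big(\sum_kb(k)\zeta^{-k}-h\Big),\qquad \alpha=S_N\Big[\Psi\sum_ka(N-k)z^k\Big].$$
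The condition $h\in z\mathcal N^+$ means that $E\in\mathcal N^+$ and $S_NE=\alpha$. The map $a\mapsto\alpha$ is a linear bijection onto the space $\mathcal P_N$ of polynomials of degree at most $N$, so we identify functionals with elements of $\mathcal P_N$.

If $g$ is regular and $\int|E|^2g<\infty$, then $E\Phi_g\in H^2$ and $S_N(E\Phi_g)=S_N(\alpha\Phi_g)$. The classical solution thus takes the following form.

**Lemma 2.1.** *Linear estimates of $\alpha$ correspond to functions $E\in\mathcal N^+$ with $S_NE=\alpha$, and the mean square error is $\int|E|^2f$. For a regular density $g$ we have $\int|E|^2g\ge\|S_N(\alpha\Phi_g)\|_2^2$, with equality for*
$$E=\Lambda_g\alpha:=S_N(\alpha\Phi_g)/\Phi_g.$$

## 3. Minimax-robust extrapolation. Densities of maximal weighted entropy

**Definition 3.1.** A *class* is a set $D$ of spectral densities which contains a regular density and satisfies $P:=\sup_{f\in D}\int f<\infty$. The guaranteed error of $E$ and the minimax error of $\alpha\in\mathcal P_N$ are
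$$\|E\|_D^2=\sup_{f\in D}\int|E|^2f,\qquad V(\alpha)=\inf\{\|E\|_D^2:E\in\mathcal N^+,\ S_NE=\alpha\}.$$

By Lemma 2.1, $0<V(\alpha)<\infty$ for $\alpha\ne0$.

**Definition 3.2.** A *linear forecast* is a linear map $\Lambda:\mathcal P_N\to\mathcal N^+$ with $S_N\Lambda\alpha=\alpha$. Its *price* is
$$\sup_{\alpha\ne0}\|\Lambda\alpha\|_D^2/V(\alpha).$$
The infimum of the prices of all linear forecasts is $\kappa_N(D)$. The infimum over the forecasts $\Lambda_g$ with regular $g$ is $\kappa_N^*(D)$.

In other words, a linear forecast selects arbitrary linear estimates $\hat\xi(0),\dots,\hat\xi(N)$ and estimates $A_N\xi$ by $\sum a(k)\hat\xi(k)$. Clearly $1\le\kappa_N\le\kappa_N^*$.

Let $\overline D$ be the closure in measure of the convex hull of $D$. By Fatou's lemma, passing to $\overline D$ changes neither $P$ nor $\|\cdot\|_D$. Lemma 2.1 then gives
$$\|S_N(\alpha\Phi_g)\|_2^2\le V(\alpha)\quad\text{for regular }g\in\overline D.\tag{1}$$

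Let $W$ be a positive weight, bounded and bounded away from zero, and take a maximizing sequence for $\int W\log f$ on $\overline D$. By the theorem of Komlós (1967), an $L_1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. Call the limit $f_W\in\overline D$. By concavity the means still form a maximizing sequence, and the positive parts of their logarithms are uniformly integrable. Fatou's lemma shows that $f_W$ is a regular maximizer.

For $f\in\overline D$ and $0<t\le1/2$, the function $t^{-1}\log(1+t(f/f_W-1))$ is at least $-2$, and its integral against $W$ is nonpositive. Letting $t\to0$ and using Fatou's lemma, we get
$$\int W\frac f{f_W}\le\int W,\qquad f\in\overline D.\tag{2}$$

Suppose that $(1+\delta)^{-1}\le W'/W\le1+\delta$, and put $u=f_{W'}/f_W$. Applying (2) to both weights gives
$$\int W\log^2u\le\int W(u+u^{-1}-2)\le(2\delta+\delta^2)\int W.$$
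We have proved the following lemma.

**Lemma 3.1.** *The functional $\int W\log f$ has a unique maximizer $f_W$ on $\overline D$. It is regular and satisfies (2). The map $W\mapsto\log f_W$ is continuous from $L_\infty$ to $L_1$.*

Write $f_*$ for the maximum entropy density, which corresponds to $W=1$.

**Example 3.1.** Let $p=S_N(\alpha\Phi_{f_*})$. By (1) and (2),
$$\|\Lambda_{f_*}\alpha\|_D^2\le\|p\|_\infty^2\le(N+1)\|p\|_2^2\le(N+1)V(\alpha).$$
The factor $N+1$ cannot be reduced. Take $D=\{1,f_\delta\}$, where $f_\delta$ is the normalized indicator of $|\lambda|<\delta$. Then $f_*=1$, and $\|\Lambda_{f_*}\alpha\|_D^2\ge\int|\alpha|^2f_\delta\to|\alpha(1)|^2$ as $\delta\to0$. On the other hand, $\log(1+f_\delta)\to0$ in $L_1$, so
$$V(\alpha)\le\|S_N(\alpha\Phi_{1+f_\delta})\|_2^2\to\|\alpha\|_2^2.$$
It remains to take $\alpha=1+z+\dots+z^N$.

## 4. One spectral model for all functionals

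For $N=0$ the model $f_*$ has price one. Let $N\ge1$, $K=N+1$ and $r^2=1-1/K$. For $0\le j<K$ introduce the Poisson kernels
$$\Pi_j(\zeta)=\frac{1}{K|1-\bar z_j\zeta|^2},\qquad z_j=re^{2\pi ij/K}.$$
Let $f_j=f_{\Pi_j}$ be the corresponding densities from Lemma 3.1. The model is
$$g=\Big(\frac{f_*}{\Omega}\Big)^{1/2},\qquad\Omega=\frac1K\sum_{j=0}^{K-1}\frac{\Pi_j^2}{f_j}.\tag{3}$$
Keeping one term of $\Omega$, we see that for every $j$
$$g^2\le K^3f_*f_j\,|1-\bar z_j\zeta|^4.\tag{4}$$
Thus $g$ is integrable. It is regular because every $\log f_j$ is integrable.

Fix $\alpha$ and put $p=S_N(\alpha\Phi_g)$, so that $|\Lambda_g\alpha|^2=|p|^2/g$. We shall compare both $V(\alpha)$ and $\|\Lambda_g\alpha\|_D^2$ with $\|p\|_4^2$.

**Comparison with the minimax error.** Take $E\in\mathcal N^+$ with $S_NE=\alpha$ and $\|E\|_D<\infty$, and put $F=E\Phi_g$. The functions $E\Phi_{f_*}$ and $E\Phi_{f_j}$ belong to $H^2$ and have norms at most $\|E\|_D$. In particular,
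$$|E\Phi_{f_j}(z)|^2\le K\|E\|_D^2\quad\text{for }|z|=r.$$
Given such a point $z$, let $z_j$ be the nearest of our $K$ points. Then $|1-\bar z_jz|^2\le(1+\pi^2)/K^2$. Taking Poisson integrals of the logarithms in (4), we obtain
$$|F(z)|^4\le K^3|E\Phi_{f_*}(z)|^2\,|E\Phi_{f_j}(z)|^2\,|1-\bar z_jz|^4\le(1+\pi^2)^2\|E\|_D^2\,|E\Phi_{f_*}(z)|^2.$$
Integration over $|z|=r$ yields $\|F(r\,\cdot)\|_4^2\le(1+\pi^2)\|E\|_D^2$.

Now $p=S_NF$. The Riesz projection has norm $\sqrt2$ in $L_4$ (Hollenbeck and Verbitsky, 2000), so $\|p(r\,\cdot)\|_4\le\sqrt2\,\|F(r\,\cdot)\|_4$. Since the integral means of $z^Np(1/z)$ increase with the radius, $\|p\|_4\le r^{-N}\|p(r\,\cdot)\|_4$. Finally, $r^{-2N}<e$. Taking the infimum over $E$ gives
$$\|p\|_4^2\le2e(1+\pi^2)V(\alpha)\le60\,V(\alpha).\tag{5}$$

**Comparison with the guaranteed error.** Let $f\in D$. By (2), $\int f/f_*\le1$ and $\int\Pi_jf/f_j\le1$. The Cauchy–Schwarz inequality gives
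$$\Big(\int|p|^2\frac fg\Big)^2\le\int\frac f{f_*}\cdot\int|p|^4\Omega f\le\frac1K\sum_j\max_\zeta|p(\zeta)|^4\Pi_j(\zeta).\tag{6}$$

The polynomials $1$ and $\sqrt K\,\zeta^l(\zeta-z_j)$, $0\le l<2N$, form an orthonormal basis of $\mathcal P_{2N}$ in $L_2(\Pi_j)$. The sum of their squared moduli is $1+2N/\Pi_j$. Expand $p^2$ in this basis and use $\Pi_j\le4K$ to get
$$|p(\zeta)|^4\Pi_j(\zeta)\le(\Pi_j(\zeta)+2N)\int|p|^4\Pi_j\le6K\int|p|^4\Pi_j.$$
Moreover, $r^K\le e^{-1/2}$, and therefore
$$\frac1K\sum_j\Pi_j=\sum_{l\in\mathbb Z}r^{K|l|}\zeta^{Kl}\le\frac{1+e^{-1/2}}{1-e^{-1/2}}<\frac{25}6.$$
So the right side of (6) is at most $25K\|p\|_4^4$, and $\|\Lambda_g\alpha\|_D^2\le5\sqrt K\,\|p\|_4^2$. Together with (5), this proves the upper bound.

**Theorem 4.1.** *For every $n\ge0$, every class $D$ and every $N\ge1$, the density (3) satisfies*
$$\|\Lambda_g\alpha\|_D^2\le300\sqrt{N+1}\;V(\alpha)\qquad\text{for all }\alpha\in\mathcal P_N.$$
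*Hence $\kappa_N^*(D)\le300\sqrt{N+1}$ for all $N\ge0$.*

**Remark 4.1.** The model need not belong to $D$. If all densities in $D$ are even, uniqueness in Lemma 3.1 gives $f_j=f_{K-j}$. Then $g$ is even, and the forecast of a real sequence is real.

## 5. Classes in which every linear forecast loses the factor $\sqrt N$

Let $K$ be an integer with $2K-2\le N$. For $x\in\mathbb Z_K$ put
$$d_x(z)=\frac1K\sum_{l=0}^{K-1}\big(e^{-2\pi ix/K}z\big)^l.$$
On the circle $\sum_x|d_x|^2=1$. Also $\int|d_x|^2=1/K$ and $\int|d_x|^4\ge2/(3K)$, so the Cauchy–Schwarz inequality gives $\int|d_x|^6\ge4/(9K)$.

The moduli of the coefficients of $d_x^3$ are symmetric about the index $3(K-1)/2\le N$. Hence $\|S_Nd_x^3\|_2^2\ge2/(9K)$. For any linear forecast $\Lambda$, the function $d_x\Lambda(d_x^2)$ has the Taylor polynomial $S_Nd_x^3$. It follows that
$$\sum_x\int|d_x\Lambda(d_x^2)|^2\ge\frac29.\tag{7}$$

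**Lines.** Now take $K=s^2$ with $s$ prime. For $\ell,c\in\mathbb Z_s$ define the *line of direction $\ell$*
$$T=\{sv+u:\ 0\le u,v<s,\ u\equiv\ell v+c\ (\mathrm{mod}\ s)\}\subset\mathbb Z_K.$$
The $s$ lines of one direction partition $\mathbb Z_K$.

Let $T,T'$ have different directions, and fix a sign and $y\in\mathbb Z_K$. Then the congruence $x\pm x'\equiv y$ has at most two solutions $(x,x')\in T\times T'$. Indeed, the carry from the last digit takes one of two values. Once it is fixed, both $v\pm v'$ and $\ell v\pm\ell'v'$ are known modulo $s$, and they determine $v$ and $v'$.

Put $t_T=\sum_{x\in T}|d_x|^2$. Then $0\le t_T\le1$ and $\int t_T=1/s$. For lines of different directions,
$$\int t_T\,t_{\pm T'}\le2\sum_y\int|d_0|^2|d_y|^2=\frac2K.\tag{8}$$

**The class.** Divide the circle into the sets
$$Y_\ell=\{\zeta:\ \pi\ell/s\le|\arg\zeta^{N+1}|<\pi(\ell+1)/s\},\qquad0\le\ell<s.$$
The Fourier series of $1_{Y_\ell}$ contains only multiples of $N+1$. This has two consequences:

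- $\int_{Y_\ell}q=s^{-1}\int q$ for every trigonometric polynomial $q$ of degree at most $N$.
- The outer function $O_\ell$ with $|O_\ell|^2=s^{1/s-1}$ on $Y_\ell$ and $|O_\ell|^2=s^{1/s}$ elsewhere satisfies $S_NO_\ell=1$.

Let $D$ consist of the densities
$$f_T=1+\tfrac K2\,1_{Y_\ell}\,(t_T+t_{-T}),$$
where $T$ runs over all lines and $\ell$ is the direction of $T$. They are even, $f_T\ge1$, and $\int f_T=2$.

**Minimax errors.** Consider the functionals $\alpha=\sum_{x\in T}\theta_xd_x^2$ with signs $\theta_x=\pm1$. They satisfy $|\alpha|^2\le t_T$. Use the error characteristic $E=\alpha O_\ell$. If $T'$ has a different direction from $T$, then (8) gives
$$\int|E|^2f_{T'}\le s^{1/s}\Big(\frac1s+\frac K{2s}\cdot\frac4K\Big)=\frac{3s^{1/s}}s.$$
If $T'$ has the same direction, then $f_{T'}-1$ has integral one and is supported on $Y_\ell$, where $|E|^2\le s^{1/s-1}$. The same bound follows. Since $s^{1/s}\le e^{1/e}$,
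$$V(\alpha)\le4.4/s.\tag{9}$$

**Errors of a linear forecast.** The average of $\int|\Lambda\alpha|^2f_T$ over the signs equals
$$\sum_{x\in T}\int|\Lambda(d_x^2)|^2f_T\ge\frac K2\sum_{x\in T}\int_{Y_\ell}|d_x\Lambda(d_x^2)|^2.$$
Now average over all $K$ lines. Each pair $(x,\ell)$ occurs exactly once, so by (7) the average is at least $1/9$. By (9), the price of $\Lambda$ is at least $s/40$.

For $N\ge6$, Bertrand's postulate provides a prime $s$ with $\frac12\sqrt{(N+2)/2}<s\le\sqrt{(N+2)/2}$. Then $s/40\ge\sqrt{N+1}/120$. For $N<6$ this lower bound is less than one and holds trivially.

**One class for infinitely many $N$.** Take $N=2s^2-2$. A line has one point in each block $\{sv,\dots,sv+s-1\}$. So for fixed $l\ne0$, the $l$th Fourier coefficients of the probability densities $s\,t_T$ and $f_T-1$ are $O(1/s)$, uniformly in $T$. These densities therefore converge weakly to $1$ as $s\to\infty$.

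All our functions are piecewise continuous. Hence we can choose primes $s_1<s_2<\cdots$ so sparse that $\int t_Tf_{T'}\le3/s_i$ whenever $T$ belongs to $s_i$ and $T'$ belongs to another prime of the sequence. Then (9) remains valid for the union of the corresponding classes. This completes the proof of the lower bound.

**Theorem 5.1.** *For every $n\ge0$ and $N\ge0$ there is a finite class $D$ of even densities, with $f\ge1$ and $\int f=2$, such that*
$$\kappa_N(D)\ge\sqrt{N+1}/120.$$
*There is also one countable class of such densities for which this inequality holds for infinitely many $N$.*

**Remark 5.1.** Restricting to real functionals and real forecasts costs at most a factor two in this bound. Indeed, if $f$ is even and $E_1,E_2$ have real Taylor coefficients, then $\int|E_1+iE_2|^2f=\int|E_1|^2f+\int|E_2|^2f$.

## 6. One spectral model for all point forecasts

**A fixed point.** Take finitely many functionals $\alpha_j\in\mathcal P_{N_j}$ and numbers $t_j>0$, and let $N=\max N_j$. For a polynomial $c$ in the ball $\{c\in\mathcal P_N:\|c\|_2^2\le P\}$ define
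$$W_c=1+\max_j\,t_j^{-1}|S_{N_j}(\alpha_jc)|^2.$$
By Lemma 3.1, the map $c\mapsto S_N\Phi_{f_{W_c}}$ is continuous, and it sends the ball into itself. Brouwer's theorem gives a fixed point $c$. For $g=f_{W_c}$ we then have $S_{N_j}(\alpha_jc)=S_{N_j}(\alpha_j\Phi_g)$, and (2) yields the next lemma.

**Lemma 6.1.** *There is a regular $g\in\overline D$ such that $\sup_{f\in D}\int f/g$ and all the ratios $\|\Lambda_g\alpha_j\|_D^2/t_j$ are at most*
$$1+\int\max_j\,t_j^{-1}|S_{N_j}(\alpha_j\Phi_g)|^2.\tag{10}$$

Taking $t_j=\delta V(\alpha_j)$ and using (1), we find that any $k$ functionals have a common model which loses at most the factor $k+\delta$. For point forecasts much more is true.

**Point forecasts.** The value $\xi(m)$ corresponds to $S_m\Psi\in\mathcal P_m$. Put
$$V_m=V(S_m\Psi),\qquad R_m(g)=\|S_m(\Psi\Phi_g)/\Phi_g\|_D^2.$$
Thus $R_m(g)$ is the guaranteed error of the forecast of $\xi(m)$ made with the model $g$. The sequence $V_m$ is nondecreasing, because $S_{m+1}E=S_{m+1}\Psi$ implies $S_mE=S_m\Psi$.

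Let $\sigma^2=\sup_{f\in D}\exp\int\log f$. The choice $E=\Psi(1-z^{m+1})^n$ gives $V_m\le P(m+1)^{2n}$, and (1) gives $V_0\ge(2/\pi)^{2n}\sigma^2$. Hence
$$V_m/V_0\le P\sigma^{-2}(2m+2)^{2n}.\tag{11}$$

The theorem of Carleson (1966) and Hunt (1968) states that $\int\max_m|S_mq|^2\le C_H\|q\|_2^2$ for all polynomials $q$, with an absolute constant $C_H$. Split the indices $m\le N$ into the groups
$$I_i=\{m\le N:\ 2^i\le V_m/V_0<2^{i+1}\}.$$
Let $m'$ be the largest element of $I_i$, and apply the inequality to $q=S_{m'}(\Psi\Phi_g)$. By (1), every regular $g\in\overline D$ satisfies
$$\int\max_{m\in I_i}\frac{|S_m(\Psi\Phi_g)|^2}{V_m}\le C_H\frac{V_{m'}}{2^iV_0}\le2C_H.\tag{12}$$
With $t_m=V_m$, the quantity (10) is therefore at most $1+2C_H(1+\log_2(V_N/V_0))$.

**All horizons at once.** Fix $\delta>0$ and take instead $t_m=V_m(1+\log_2(V_m/V_0))^{1+\delta}$. By (12), the quantity (10) is bounded by a constant $C_\delta$ that does not depend on $N$. Let $g_N$ be the resulting models.

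For a fixed regular $f\in D$ we have $\int g_N\le P$ and $\int f/g_N\le C_\delta$. So the functions $\log g_N$ are uniformly integrable, and a subsequence converges weakly in $L_1$ to some $\log g$. Along it, the Taylor coefficients of $\Phi_{g_N}$ converge to those of $\Phi_g$.

The functionals $u\mapsto\int e^u$ and $u\mapsto\int|p|^2fe^{-u}$ are convex and lower semicontinuous on $L_1$, hence weakly lower semicontinuous. It follows that $g$ is regular and that $R_m(g)\le C_\delta t_m$ for all $m$. In view of (11), we have the following result.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every class $D$ and every $N$, some regular $g\in\overline D$ satisfies*
$$\max_{m\le N}\frac{R_m(g)}{V_m}\le C\Big(1+\log\frac P{\sigma^2}+n\log(2N+2)\Big).$$
*For every $\delta>0$ there is one regular $g$ such that, for all $m\ge0$,*
$$\frac{R_m(g)}{V_m}\le C'_\delta\Big(1+\log\frac P{\sigma^2}+n\log(2m+2)\Big)^{1+\delta}.$$

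For $n=0$ the loss is bounded. The next section shows that it really grows when $n\ge1$.

## 7. Classes with logarithmic loss for point forecasts

Let $n\ge1$ and let $s$ be a large integer. In this section $C$ and $c$ denote positive constants depending only on $n$. Put
$$\gamma=\log s,\qquad k=s\lceil\gamma\rceil,\qquad R=s^{21nk},\qquad m_j=Rs^{10j+7},\qquad\Theta=(R/2\pi)^{2n}s^{-k}.$$
We shall show that every model loses the factor $cs$ at one of the horizons $m_1,\dots,m_k$.

Regard $J=\{|\lambda|<2\pi/R\}$ as a probability space with the uniform distribution. All sets and functions below are defined on $[0,2\pi/R)$ and extended evenly. Let $\mathcal F_j$ be generated by the partition of this interval into $s^{10j}$ equal arcs. Each of these arcs has length $s^7/m_j$. Let $B_j$ be the union of every $s$th arc. Then $B_j$ is independent of $\mathcal F_{j-1}$ and has probability $1/s$.

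**A martingale.** Set $X_0=0$, and for $1\le j\le k$ let
$$X_j=\begin{cases}\frac s{s-1}(X_{j-1}+\gamma)(1-1_{B_j}),&X_{j-1}<2k\gamma,\\ X_{j-1}+\gamma,&X_{j-1}\ge2k\gamma.\end{cases}$$
Then $L_j=j\gamma-X_j$ is a martingale. We have $0\le X_j\le7k\gamma$ and $e^{-X_j}\le1_{B_j}+1/s$.

Put $G_j=\{X_j=0\}=B_j\cap\{X_{j-1}<2k\gamma\}$. Markov's inequality gives $1/(2s)\le\mathbf P(G_j)\le1/s$. So the function $\nu=\sum_j1_{G_j}$ satisfies
$$\mathbf E\nu\ge k/(2s)\ge\gamma/2\ge1.$$

Cut each arc of $\mathcal F_k$ into $Q$ equal pieces, where $Q$ is a multiple of $s^{10}$. Divide each piece with $\nu>0$ into $\nu$ equal parts, one for each $j$ such that the piece lies in $G_j$. Let $Y_j$ be the union of the parts assigned to $j$. The functions $\eta_j=\nu1_{Y_j}-1_{G_j}$ have mean zero on every piece, and
$$\sum_j\eta_j=0.\tag{13}$$

If $p$ is a nonzero polynomial of degree at most $m_k$, the $l$th Fourier coefficient of $\log|p|^2$ has modulus at most $m_k/|l|$ for $l\ne0$. Modulo constants, these functions therefore form a precompact set in $L_2$. Since $\eta_j\to0$ weakly as $Q\to\infty$, we can fix $Q$ so that
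$$|\mathbf E(\eta_j\log|p|^2)|\le1/k\quad\text{for all such }p\text{ and all }j.\tag{14}$$

**The class.** Let $D$ consist of the $k$ densities
$$f_i=1+\tfrac12R\Theta\,\lambda^{2n}F_i\,1_J,\qquad F_i=s\nu\,e^{L_k-\gamma/\nu}\,1_{Y_i}.$$
Since $\mathbf EF_i\le s^k$, we have $\int f_i\le2$. For any function $U$,
$$\int|\Psi U|^2f_i=\int|\Psi U|^2+\Theta\,\mathbf E(|U|^2F_i).\tag{15}$$

**Minimax errors.** Put $h_j=L_j-L_k-\gamma(1_{Y_j}-1_{G_j}/\nu)$ on $J$, with $0/0=0$, and $h_j=0$ outside $J$. Then $|h_j|\le9k\gamma$. Moreover, $h_j$ has mean zero on each arc of the partition into $s^{10j+9}$ equal arcs. These arcs have length $1/(s^2m_j)$.

The de la Vallée Poussin kernel of order $m_j$ has Fourier coefficients $1$ for $|l|\le m_j$, degree below $2m_j$, and $L_1$ norm at most $3$. By Bernstein's inequality its total variation is at most $12\pi m_j$. Its convolution $v_j$ with $h_j$ therefore satisfies
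$$|v_j|\le9k\gamma\cdot12\pi s^{-2}\le1.$$
The outer function $O_j$ with $|O_j|^2=e^{h_j-v_j}$ satisfies $S_{m_j}O_j=1$. So
$$E_j=\Psi\,(1-z^{m_k+1})^nO_j$$
is an error characteristic for $\xi(m_j)$. By the choice of $R$,
$$\int|E_j|^2\le3s^{9k}(m_k+1)^{2n-1}\le\Theta.$$

On $Y_i$ we have $h_j+L_k-\gamma/\nu\le L_j-\gamma\delta_{ij}$. Hence
$$\mathbf E(e^{h_j}F_i)\le s^{1+j-\delta_{ij}}\,\mathbf E(e^{-X_j}1_{G_i})\le2s^{j-1},$$
where for $i\ne j$ we used the independence of $B_i$ and $B_j$. Now (15) gives
$$V_{m_j}\le C\Theta s^{j-1}.\tag{16}$$

**Errors of a model.** Suppose that $R_{m_j}(g)\le\kappa V_{m_j}$ for all $j$, with $\kappa\le s$. Put $\psi=\Psi\Phi_g$, $p_j=S_{m_j}\psi$ and $U_j=p_j/\psi$. The error characteristic of the model for $\xi(m_j)$ is $\Psi U_j$, and $S_{m_j}U_j=1$. Since $f_i\ge1$ and $|\Psi|\ge\pi^{-n}$, (16) gives $\|U_j\|_2^2\le e^{Ck\gamma}$.

Let $u_j=\log|U_j|^2$. We claim that
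$$\mathbf E(1_{G_j}u_j)\ge-7\,\mathbf P(G_j).\tag{17}$$

Put $A=s^2$, so that $k\gamma=o(A)$. Let $\Pi$ be the Poisson kernel of radius $r=1-A/m_j$. For $|z|=r$,
$$|U_j(z)-1|\le\|U_j\|_2\,r^{m_j}(1-r^2)^{-1/2}\le e^{Ck\gamma-A}\le\tfrac12.$$
By subharmonicity, $\Pi*u_j\ge-2$. Also $\Pi*(u_j-A)_+\le\|\Pi\|_\infty e^{-A}\|U_j\|_2^2\le1$. So the nonnegative function $y=(A-u_j)_+$ satisfies $\Pi*y\le A+3$.

Let $I$ be an arc of $\mathcal F_j$, and enlarge it by $s^5/m_j$ on each side to an arc $I'$. Then $|I'|=(1+2/A)|I|$, and on $I$ we have $\Pi*1_{I'}\ge1-Cs^{-3}\ge1-1/A$. Consequently
$$\frac1{|I|}\int_Iy\le\frac{(A+3)(1+2/A)}{1-1/A}\le A+7.$$
Since $u_j\ge A-y$ and $G_j\in\mathcal F_j$, this proves (17).

Now $u_j=\log|p_j|^2-\log|\psi|^2$, and the second term is the same for all $j$. By (13) it cancels in $\sum_j\eta_ju_j$. So (14) and (17) give
$$\sum_j\mathbf E(\nu1_{Y_j}u_j)\ge-7\,\mathbf E\nu-1.$$
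The martingale property gives
$$\mathbf E\big(\nu1_{Y_j}(L_k-j\gamma)\big)=\mathbf E\big(1_{G_j}(L_j-j\gamma)\big)=0.$$
Finally, $\sum_j\mathbf E(\gamma1_{Y_j})\le\gamma\le2\mathbf E\nu$. Apply Jensen's inequality to the measure $\nu\,d\mathbf P$ on the disjoint union of the sets $Y_j$:
$$\sum_js^{-j-1}\mathbf E(|U_j|^2F_j)=\sum_j\mathbf E\big(\nu1_{Y_j}e^{u_j+L_k-j\gamma-\gamma/\nu}\big)\ge e^{-10}\,\mathbf E\nu\ge\frac{e^{-10}k}{2s}.$$
By (15) and (16), the left side is at most $C\kappa k/s^2$. Therefore $\kappa\ge cs$.

We have $\log m_k\le Cs\log^2s$. Given $N$, choose the largest $s$ with $m_k\le N$. We arrive at the following theorem.

**Theorem 7.1.** *Let $n\ge1$. For every sufficiently large $N$ there is a finite class of even densities, with $f\ge1$ and $\int f\le2$, in which every regular model $g$ satisfies*
$$\max_{m\le N}\frac{R_m(g)}{V_m}\ge c(n)\,\frac{\log N}{(\log\log N)^2}.$$

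In these classes $P/\sigma^2\le2$, so the upper bound of Theorem 6.1 is $O(n\log N)$.

## 8. The price in the classes $D_0$, $D_\varepsilon$, $D_M$ and $D_v^u$

Landau (1913) proved that
$$\max_{\|E\|_{H^\infty}\le1}|S_NE(1)|=\Gamma_N:=\sum_{k=0}^N\Big(4^{-k}\binom{2k}k\Big)^2\sim\frac{\log N}\pi.$$

Consider $D_\varepsilon=\{f\ge0:\int|f-v|\le\varepsilon\}$ with a bounded density $v$. The class $D_0=\{f\ge0:\int f\le P_0\}$ is the case $v=0$, $\varepsilon=P_0$. We have
$$\|E\|_{D_\varepsilon}^2=\int|E|^2v+\varepsilon\|E\|_\infty^2.$$
Put $\beta=\|v\|_\infty/\varepsilon$. The model $g=1$ has $\Lambda_g\alpha=\alpha$, so Landau's theorem bounds its price by $\Gamma_N^2+\beta$.

For the converse we average over rotations, as in Rudin (1962). Let $\Lambda$ have price $\kappa$, let $E\in H^\infty$, and put $E_\eta(z)=E(\eta z)$ for $|\eta|=1$. Since $S_N\Lambda z^l=z^l$, the average over $\eta$ of $(\Lambda S_NE_\eta)(\bar\eta z)$ is $S_NE(z)$. Hence
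$$\|S_NE\|_\infty^2\le\kappa\,(\beta\|E\|_2^2+\|E\|_\infty^2).$$
Take for $E$ the product of Landau's extremal function and $(1+z+\dots+z^{l-1})/l$. Then $\|E\|_\infty\le1$, $\|E\|_2^2\le1/l$, and $|S_NE(1)|\ge\Gamma_N-l+1$. For integers $1\le l\le\Gamma_N$ we obtain
$$\frac{(\Gamma_N-l+1)^2}{1+\beta/l}\le\kappa_N(D_\varepsilon)\le\kappa_N^*(D_\varepsilon)\le\Gamma_N^2+\beta.$$

Next let $D_M=\{f\ge0:\int f\cos m\lambda=\rho_m,\ 0\le m\le M\}$, where the Toeplitz matrix of the $\rho_m$ is positive definite. There is $\delta>0$ such that, for every probability density $q$, the sequence $\rho_m-\delta\int q\cos m\lambda$ is still positive definite. It is then the covariance sequence of an autoregression with some density $f$, and $f+\delta q\in D_M$. Thus
$$\delta\|E\|_\infty^2\le\|E\|_{D_M}^2\le\rho_0\|E\|_\infty^2,$$
and the prices in $D_M$ and $D_0$ differ by at most the factor $\rho_0/\delta$.

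Finally, let $D_v^u=\{v\le f\le u,\ \int f\le P_0\}$ be nonempty, with $v$ regular. By Lemma 2.1, the model $g=v$ has price at most $\|u/v\|_\infty$. These estimates are collected below.

**Theorem 8.1.** *For every order $n$ of the increments:*

1. *$\kappa_N(D_0)=\kappa_N^*(D_0)=\Gamma_N^2$ for all $N$.*
2. *In $D_\varepsilon$ both prices are asymptotic to $\pi^{-2}\log^2N$ as $N\to\infty$.*
3. *In $D_M$ both prices are of exact order $\log^2N$.*
4. *$\kappa_N^*(D_v^u)\le\|u/v\|_\infty$.*

**Example 8.1.** The second statement is not uniform in $v$, and a power loss already occurs in $D_\varepsilon$. Let $K=\lfloor N/2\rfloor+1$, $Y=\{\operatorname{Re}\zeta^{N+1}>0\}$, $v=K1_Y$ and $\varepsilon=1$. Let $O_t$ be the outer function with $|O_t|^2=t$ on $Y$ and $|O_t|^2=1/t$ elsewhere, so that $S_NO_t=1$.

With $d_x$ as in Section 5, we have $V(d_x^2)\le2$. Multiplication by $O_{1/\sqrt K}$ shows that $V(\sum_x\theta_xd_x^2)\le2\sqrt K$ for all signs. Averaging over the signs, we see that a forecast of price $\kappa$ satisfies
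$$\|\Lambda(d_x^2)\|_\infty^2\le2\kappa,\qquad\sum_x\int_Y|\Lambda(d_x^2)|^2\le2\kappa/\sqrt K.$$
Apply (7) to the linear forecast $O_t\Lambda$ with $t=K^{1/4}$. This gives $2/9\le4\kappa K^{-1/4}$, so $\kappa_N(D_\varepsilon)\ge K^{1/4}/18$.

## 9. Conclusions

In the worst case, solving a separate minimax problem for each functional of $N+1$ future values gains a factor of exact order $\sqrt N$ over the best single forecast. One spectral model, built from $N+2$ weighted entropy problems, attains this order in every class. In the worst case, arbitrary linear forecasts improve on it by at most a constant factor.

For point forecasts the gain is much smaller. It is bounded for stationary sequences and is $(\log N)^{1+o(1)}$ in the worst case for integrated ones.

We have not found the best constant in the square-root law, and a factor $(\log\log N)^2$ separates Theorems 6.1 and 7.1. All results concern linear estimates.
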